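# Test Set Sizing Without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubbs found the training set size with the most *integrity* for a linear regression on $m$ Gaussian data points in dimension $n$ with Gaussian noise. This paper removes both normality assumptions. The optimal size lies within a bounded number of rows of the root of an explicit quartic that involves only $m$, $n$ and the kurtosis of the noise. The bound is uniform in $m$ and $n$, even when $m$ barely exceeds $n$, and no moment beyond the fourth is needed. In two asymptotic regimes the optimum is located to the nearest integer. For fixed $n$, the results cover all distributions of covariates and independent noise for which the problem is well posed.

## 1 Introduction

Suppose a linear regression is fitted to $p$ of $m$ data points and tested on the rest. The *integrity metric* of Dubbs [1] is the mean squared difference between the test error and the true noise variance. For Gaussian covariates and noise, [1] shows that the best $p$ is given by a root of a quartic $\delta_{m,n}$, which grows like $(n(n+2))^{1/3}m^{2/3}$. It leaves the removal of normality as future work. This paper carries that out. The covariate distribution turns out to move the optimum by only a bounded number of rows. The noise distribution matters at leading order, through its kurtosis $\kappa$. With Laplace noise and large $m$, for instance, the best training set is about 26% smaller than the Gaussian rule recommends.

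The two-thirds power appears for a simpler problem in Larsen and Goutte [2], and in a related study of the linear perceptron in [3]. The closest work since [1] is [4], which gives two asymptotic terms for ridge regression, still with Gaussian data and fixed $n$. The papers [5, 6, 7] optimize other criteria and obtain training sets of order $m$, and [8] studies non-Gaussian hold-out splits for covariance estimation. For least squares with general covariates, Mourtada [9] determines the expected excess risk to relative error $O(n/p)$ once $p$ exceeds a suitable multiple of $n$. Locating the split to a bounded number of rows takes more: the second moment of the excess risk, its change when one row is added, and estimates that remain accurate for $p$ near $n$.

The Jacobi Ensemble used in [1] is unavailable without normality. In its place, exchangeability of the rows gives a recurrence in $p$ for the negative moments of the sample covariance matrix. The error in the recurrence is a product of two small fluctuations, and the recurrence is solved backward from $p=\infty$. Several ingredients are borrowed. The use of leverage scores, the one-dimensional small-ball condition and the argument for its necessity come from [9]. Tracking inverse traces one row at a time follows [10], with a decay recursion like that of [11]. The Cauchy–Binet average in Lemma 2 is familiar from volume sampling [12]. The outcome is the following theorem.

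**Theorem 1.** *Consider a linear regression with $m\ge n+4$ data points whose covariates satisfy a fourth moment condition and a small-ball condition, and whose noise has kurtosis $\kappa$. Write $d=p-n$ and $s=m-p$. The best training set size differs by at most a constant, independent of $m$ and $n$, from the unique root in $(n+3,m)$ of*

$$
\begin{aligned}
Q(p)={}&\frac{\kappa-1}{2}(d-1)^2(d-3)^2+2n(d-3)^2(d-1-s)\\
&+n(n+2)\big[(d-1)(d-3)-(d-2)s(s+2)\big].
\end{aligned}
$$

For $\kappa=3$, expanding $Q$ gives $\delta_{m,n}$. Subsection 2.3 contains the full statement, including the two nearest-integer refinements.

## 2 Results

### 2.1 Background from Random Matrix Theory

Let $x_1,x_2,\dots$ be independent copies of a random vector $x\in\mathbb R^n$ with $E[xx^\top]=I$. It need not be centered or have independent coordinates. For some $K\ge1$ and $\alpha\in(0,1]$, assume:

**(A)** $\mathcal V(M):=\operatorname{Var}(x^\top Mx)\le K\|M\|_F^2$ for every symmetric matrix $M$.

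**(B)** $\Pr(|\Pi x|^2\le k\rho)\le(K\rho)^{\alpha k}$ for every $\rho>0$ and every orthogonal projection $\Pi$ of rank $k\ge1$.

Condition (A) is the second-order correlation condition of [13]. Examples are given in subsection 2.4. By (B), any $n$ rows are almost surely linearly independent. By (A) and Cauchy–Schwarz, for positive semidefinite $M_1,M_2$,

$$E[(x^\top M_1x)(x^\top M_2x)]\le(1+K)\operatorname{tr}M_1\operatorname{tr}M_2.\tag{1}$$

Put $N=n(n+2)$ and

$$d=p-n,\qquad t=\frac nd,\qquad \lambda=\frac p{d^2},\qquad \omega=\frac dp,\qquad \eta=\Big(\frac1n+\frac1d\Big)^{1/2}.$$

The following relations are used freely:

$$1+t=\frac1\omega,\qquad \omega\lambda=\omega t\eta^2=\frac1d,\qquad \lambda=\eta^2t,\qquad \omega t\le1,\qquad \frac1d\le\eta^2\le2.$$

For large $d$, shifting $p$ by a bounded amount or halving $d$ changes these scales by bounded factors.

For $p\ge n$ let $W_p=\sum_{i\le p}x_ix_i^\top$ and $G=G_p=W_p^{-1}$, and define

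$$T_k=\operatorname{tr}G^k,\qquad F=T_1^2+2T_2,\qquad Z=\sum_{i\le p}|Gx_i|^4,\qquad v=Gx_1.$$

A prime denotes the same quantity at $p+1$. Write $x=x_{p+1}$ for the new row, and set

$$q_k=x^\top G^kx,\qquad w=\frac1{1+q_1},\qquad z=\sqrt w\,Gx,\qquad u=|z|^2=wq_2.$$

The Sherman–Morrison formula and eigenvalue interlacing give

$$G'=G-zz^\top,\qquad G'x=\sqrt w\,z,\qquad 0\le T_k-T_k'\le\|G\|^k\le T_{2k}^{1/2}.\tag{2}$$

In particular $u=T_1-T_1'\le\|G\|$.

Let $\mathcal F$ be the $\sigma$-field generated by $x_1,\dots,x_p$, and $\mathcal S$ the one generated by the symmetric functions of $x_1,\dots,x_{p+1}$. Since the rows are exchangeable and $w=1-x^\top G'x$,

$$E[x^\top G'^{\,k+1}x\mid\mathcal S]=\frac{T_k'}{p+1},\qquad E[w\mid\mathcal S]=\bar w:=\frac{d+1}{p+1}.\tag{3}$$

Constants $c,C,d_0$ and those in $O(\cdot)$ depend only on $K$ and $\alpha$, except where the distribution is declared fixed. Write $Y\prec y$ if for every $r\ge1$ there is $C_r=C(r,K,\alpha)$ such that $\|Y\|_r:=(E|Y|^r)^{1/r}\le C_ry$ whenever $d\ge C_r$. By Hölder's inequality, such bounds can be multiplied.

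**Lemma 2.**

*(a) If $M\ne0$ is positive semidefinite and $k\|M\|\le\operatorname{tr}M$ for an integer $k\ge1$, then $E(\operatorname{tr}M/x^\top Mx)^{\alpha k/2}\le2K^{\alpha k/2}$.*

*(b) For integers $r\ge1$ and $p\ge n$, $E(1+T_1)^{-r}\le\big(\frac{d+r}{p+r}\big)^r$.*

*Proof.* (a) The eigenvalues of $kM/\operatorname{tr}M$ lie in $[0,1]$ and sum to $k$, so this matrix is a convex combination of projections of rank $k$. By convexity it suffices to treat $M=\Pi$. By (B), the variable $(k/(K|\Pi x|^2))^{\alpha k/2}$ exceeds $y$ with probability at most $y^{-2}$, so its mean is at most $2$.

(b) By Cauchy–Binet, $\det W_p$ is the sum of the squared determinants of all sets of $n$ rows among the first $p$. Exchangeability therefore gives

$$E\frac{\det W_p}{\det W_{p+r}}=\frac{\binom pn}{\binom{p+r}n}=\prod_{j=1}^r\frac{d+j}{p+j}.$$

On the other hand,

$$\frac{\det W_{p+r}}{\det W_p}=\prod_{j=1}^r(1+x_{p+j}^\top G_{p+j-1}x_{p+j})\le\prod_{j=1}^r(1+x_{p+j}^\top Gx_{p+j}).$$

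Given $\mathcal F$, the last product has mean $(1+T_1)^r$. Jensen's inequality finishes the proof. ∎

**Proposition 3.** *For each fixed $k\ge1$, $T_k\prec t\lambda^{k-1}$. Also $w\prec\omega$ and $w_*:=(1+T_1-\|G\|)^{-1}\prec\omega$.*

*Proof.* Fix an integer $r\ge3$. Constants in this proof may depend on $r$ and $k$. Put $\ell=\min(n,\lceil2r/\alpha\rceil)$, and let $\tau$ be the sum of the $n-\ell$ smallest eigenvalues of $G$.

*Step 1: all but the largest eigenvalues.* If $\ell<n$, form $M$ by lowering the top $\ell$ eigenvalues of $G$ to the $\ell$-th largest. Then $M\preceq G$ and $\operatorname{tr}M=\tau+\ell\|M\|$. Lemma 2(a), applied given $\mathcal F$, yields $\|\tau/q_1\|_r\le C$. This is trivial if $\ell=n$, since then $\tau=0$. By (3) and $\tau'\le\tau$,

$$\bar w\,\tau'=E[w\tau'\mid\mathcal S]\le E[\tau/q_1\mid\mathcal S].$$

After shifting the index, $\|\tau\|_r\le C/\omega$ for $d\ge1$.

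*Step 2: the largest eigenvalues.* Condition on $\mathcal F$ and write $G=\operatorname{diag}(H_1,H_2)$ in an eigenbasis, with $H_1$ holding the top $\ell$ eigenvalues. Let $Y=(Y_1\ Y_2)$ consist of $\ell$ fresh rows in this basis, with $Y_1$ square. Then

$$W_p+Y^\top Y\succeq J^\top J,\qquad J=\begin{pmatrix}Y_1&Y_2\\0&H_2^{-1/2}\end{pmatrix}.$$

The matrix $Y_1$ is almost surely invertible by (B). Inverting $J$ blockwise shows that

$$1+\operatorname{tr}(W_p+Y^\top Y)^{-1}\le\xi(1+\tau),\qquad \xi=1+\|Y_1^{-1}\|_F^2\,\frac{1+\|Y_2H_2^{1/2}\|_F^2}{1+\tau}.$$

The fraction has conditional mean at most $\ell$. The factor $\|Y_1^{-1}\|_F^2$ is the sum, over the rows of $Y_1$, of the inverse squared distance from that row to the span of the others. By (B) in rank one, it exceeds $y$ with probability at most $\ell(K\ell/y)^\alpha$. Hence $\Pr(\xi>y\mid\mathcal F)\le Cy^{-\alpha/2}$.

Use $\lceil4r/\alpha\rceil$ disjoint blocks of fresh rows, $L\le C$ rows in all, and let $\xi_*$ be the smallest resulting $\xi$. The blocks are conditionally independent, so $\|\xi_*\|_r\le C$, and

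$$1+\operatorname{tr}G_{p+L}\le\xi_*(1+\tau).$$

With Step 1 this gives $\|1+\operatorname{tr}G_{p+L}\|_{r/2}\le C/\omega$. With Lemma 2(b) it gives $\|(1+\tau)^{-1}\|_{r/2}\le C\omega$. Now $w_*\le(1+\tau)^{-1}$ and $w\le(1+\tau/q_1)/(1+\tau)$. Since $r$ is arbitrary,

$$1+T_1\prec1/\omega,\qquad w_*\prec\omega,\qquad w\prec\omega.$$

*Step 3: decay as rows are added.* In the expansion of $\operatorname{tr}\big(G'(G'+zz^\top)^{k-1}\big)$, every term other than $T_k'$ is a product of nonnegative numbers $z^\top G'^jz$. Thus

$$T_k'\le\operatorname{tr}(G'G^{k-1})=T_k-wq_{k+1}.$$

By Cauchy–Schwarz and (1),

$$E[wq_{k+1}\mid\mathcal F]\ge\frac{T_{k+1}^2}{E[q_{k+1}(1+q_1)\mid\mathcal F]}\ge\frac{cT_{k+1}}{1+T_1}.$$

Since $T_k'\le T_k$, it follows that

$$E[T_k'^{\,r}\mid\mathcal F]\le T_k^r-\frac{cT_k^{r-1}T_{k+1}}{1+T_1}.$$

Start from $p_1=p-\lfloor d/2\rfloor$. Let $\Theta=\operatorname{tr}G_{p_1}$, which bounds all later values of $T_1$, and let $y_j=E[(\operatorname{tr}G_{p_1+j}^k)^r\mid G_{p_1}]$. We have $T_2\ge T_1^2/n$, and log-convexity of $k\mapsto T_k$ gives $T_{k+1}\ge T_k(T_k/T_1)^{1/(k-1)}$ for $k\ge2$. By Jensen's inequality, $y_{j+1}\le y_j-\theta y_j^{1+\gamma}$, where

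$$(\gamma,\theta)=\Big(\frac1r,\frac c{n(1+\Theta)}\Big)\ \text{ if }k=1,\qquad (\gamma,\theta)=\Big(\frac1{r(k-1)},\frac{c\,\Theta^{-1/(k-1)}}{1+\Theta}\Big)\ \text{ if }k\ge2.$$

Convexity of $y^{-\gamma}$ gives $y_{j+1}^{-\gamma}\ge y_j^{-\gamma}+\gamma\theta$, so $y_j\le(\gamma\theta j)^{-1/\gamma}$. Take $j=\lfloor d/2\rfloor$.

For $k=1$ this reads $y_j^{1/r}\le Cn(1+\Theta)/d$, so $T_1\prec np/d^2$. Together with Step 2, $T_1\prec p\min(n,d)/d^2\le2t$, and hence also $\Theta\prec t$. For $k\ge2$ it reads $y_j^{1/r}\le C\Theta((1+\Theta)/d)^{k-1}\prec t\lambda^{k-1}$. ∎

The forms $q_k$ may have only two moments, so they are measured in the conditional norm $\langle Y\rangle=E[Y^2\mid\mathcal F]^{1/2}$. The next lemma approximates them by symmetric functions of the rows.

**Lemma 4.** *Let $\tilde w=1/(1+T_1')$. For $j\in\{1,2\}$ and $k\in\{1,2,3\}$,*

$$\langle w^jq_k\rangle\prec\omega^jt\lambda^{k-1},\qquad \langle w^j-\tilde w^j\rangle\prec\frac{\omega^j}{\eta d},\qquad \langle w^jq_k-\tilde w^jT_k'\rangle\prec\eta\,\omega^jt\lambda^{k-1}.$$

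*In particular $\langle u\rangle\prec t/d$ and $\langle w^2q_2\rangle\prec t/p$.*

*Proof.* The main step is

$$\langle w^j(q_k-T_k')\rangle\prec\eta\,\omega^jt\lambda^{k-1}.\tag{4}$$

By (A) and (2), $\langle q_k-T_k'\rangle\le CT_{2k}^{1/2}\prec\eta t\lambda^{k-1}$. Off the event $\Omega=\{2K(1+q_1)<1+T_1\}$ we have $w\le2Kw_*$, and $w_*$ is $\mathcal F$-measurable. So the contribution from outside $\Omega$ obeys (4).

On $\Omega$ we have $T_1>1$ and $q_1<T_1/(2K)$, and therefore $|q_k-T_k'|\le T_1^k$. Lemma 2(a) and Markov's inequality give

$$\Pr(\Omega\mid\mathcal F)\le\mathbf 1_{T_1>1}\,2^{1-\alpha\lfloor T_1/\|G\|\rfloor/2}\le C\Big(\frac{T_2}{(1+T_1)^2}\Big)^{4k}\prec d^{-4k}.$$

The contribution from $\Omega$ is thus at most

$$T_1^k\,E[w^{4j}\mid\mathcal F]^{1/4}\Pr(\Omega\mid\mathcal F)^{1/4}\prec\omega^jt^kd^{-k}\le\omega^jt^k\eta^{2k-1}.$$

This proves (4). The first claim follows because $T_k'\le T_k$.

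Next, $w-\tilde w=w\tilde w(T_1'-q_1)$, and $\tilde w\le w_*$ by (2). For $j=2$, multiply this identity by $w+\tilde w\le w+w_*$. In both cases (4) with $k=1$ gives $\langle w^j-\tilde w^j\rangle\prec\omega^{j+1}\eta t=\omega^j/(\eta d)$.

The third claim follows from $1/(\eta d)\le\eta$ and

$$w^jq_k-\tilde w^jT_k'=w^j(q_k-T_k')+(w^j-\tilde w^j)T_k'.\qquad∎$$

The following theorem takes the place of the Jacobi integrals in [1].

**Theorem 5.** *For all $n\ge1$ and $d\ge d_0$, each of the following holds up to a factor $1+O(1/d)$:*

$$ET_1\approx\frac nd,\qquad ET_1-ET_1'\approx\frac n{d^2},\qquad EF\approx\frac N{d^2},\qquad EF-EF'\approx\frac{2N}{d^3}.$$

*Proof.* Put

$$\psi=T_1'u+2z^\top G'z=T_1'wq_2+2wq_3-2u^2.$$

By (2), $T_1-T_1'=u$ and $F-F'=2\psi+3u^2$. Moreover,

$$wu=x^\top G'^2x,\qquad w\psi=x^\top(T_1'G'^2+2G'^3)x.$$

By (3) these have means $ET_1'/(p+1)$ and $EF'/(p+1)$. Since $Ew=\bar w$, we obtain the exact recurrences

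$$
\begin{aligned}
ET_1-ET_1'&=\frac{ET_1'}{d+1}-\frac{\operatorname{Cov}(w,u)}{\bar w},\\
EF-EF'&=\frac{2EF'}{d+1}-\frac{2\operatorname{Cov}(w,\psi)}{\bar w}+3Eu^2.
\end{aligned}\tag{5}
$$

By (3), $w-\bar w$ is orthogonal to every $\mathcal S$-measurable $\tilde Y\in L^2$, and $\|w-\bar w\|_2\le\|w-\tilde w\|_2$. Lemma 4 and $\bar w\ge\omega$ then give

$$\frac{|\operatorname{Cov}(w,Y)|}{\bar w}\le\frac C{\eta d}\|Y-\tilde Y\|_2.$$

Take $\tilde u=\tilde wT_2'$ and $\tilde\psi=\tilde w(T_1'T_2'+2T_3')$. By Lemma 4, $\langle u-\tilde u\rangle\prec\eta t/d$. Since $u\le T_2^{1/2}\prec\eta t$,

$$\langle\psi-\tilde\psi\rangle\le T_1\langle u-\tilde u\rangle+2\langle wq_3-\tilde wT_3'\rangle+2T_2^{1/2}\langle u\rangle\prec\eta t^2/d.$$

The factors of $\eta$ cancel, and $Eu^2=O(t^2/d^2)$. So (5) becomes

$$ET_1-ET_1'=\frac{ET_1'}{d+1}+O\Big(\frac n{d^3}\Big),\qquad EF-EF'=\frac{2EF'}{d+1}+O\Big(\frac{n^2}{d^4}\Big).\tag{6}$$

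Equivalently, the sequences $(d+1)ET_1$ and $(d+1)(d+2)EF$ have increments $O(n/d^2)$ and $O(n^2/d^2)$.

As $p\to\infty$ with the distribution fixed, $pG\to I$ almost surely, and Proposition 3 supplies uniform integrability. The two sequences therefore tend to $n$ and $N$. Summing their increments from $p$ to infinity gives the estimates for $ET_1$ and $EF$. Substituting these in (6) gives the other two. ∎

Non-Gaussian noise also brings in the quantity $Z$.

**Lemma 6.** *For $d\ge d_0$,*

$$EZ=pE|v|^4=O(t^2/p),\qquad E[T_2|v|^4]=O(t^3\lambda/p^2),\qquad EZ-EZ'=O(t^2/d^2).$$

*Proof.* By exchangeability, $(G',v')$ has the law of $(G',G'x)$, and $|G'x|^2=w^2q_2$. The first two claims follow from $\langle w^2q_2\rangle\prec t/p$ and $T_2'\le T_2$, after shifting the index. The third has two cases.

*Case $d\le n$.* By (3), $E[w^2q_2\mid\mathcal S]=T_1'/(p+1)$. By Lemma 4, $w^2q_2$ is within $O(\eta t/p)$ in $L^2$ of an $\mathcal S$-measurable variable, and hence of this conditional mean. After shifting the index,

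$$EZ=\frac{ET_1^2}p+O\Big(\frac{\eta^2t^2}p\Big).$$

Here $\eta^2/p=1/(nd)\le1/d^2$. Also $ET_1^2=O(t^2)$ and $0\le E(T_1^2-T_1'^2)\le2E[T_1u]=O(t^2/d)$. The claim follows.

*Case $d>n$.* Now $t<1$ and $\lambda\le4/p$. Since $v'=v-w(x^\top v)Gx$,

$$
\begin{gathered}
EZ'-EZ=E|v'|^4+pE[2|v|^2\zeta+\zeta^2],\\
\zeta:=|v'|^2-|v|^2=-2w(x^\top v)(x^\top Gv)+w^2q_2(x^\top v)^2.
\end{gathered}\tag{7}
$$

Using (1), $w\le1$ and $w^2q_2\le\min(q_2,\|G\|)$, we get

$$E[|\zeta|\mid\mathcal F]\le2|v||Gv|+CT_2|v|^2,\qquad E[\zeta^2\mid\mathcal F]\le CT_2|v|^4.$$

In view of the first two claims, it remains to show that $E[|v|^3|Gv|]=O(t^2/p^3)$.

Pass again to $(G',G'x)$. We have $|G'x|^2\le q_2$. Hölder's inequality gives $q_2^{3/2}\le q_1q_4^{1/2}$, so $|G'^2x|\le q_4^{1/2}+wq_2^{3/2}\le2q_4^{1/2}$. Finally, by Hölder's inequality and (1),

$$E[q_2^{3/2}q_4^{1/2}]\le CE[T_2^{3/2}T_4^{1/2}]=O(t^2\lambda^3).\qquad∎$$

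For a fixed distribution, the same identities give one more term. Let $\beta=E|x|^4$. For centered $x$, this is Mardia's multivariate kurtosis [14].

**Lemma 7.** *If $n$ and the law of $x$ are fixed, then as $p\to\infty$,*

$$EF-EF'=\frac{2N}{p^3}+\frac{3(2n+7)\beta-12N+o(1)}{p^4},\qquad EZ-EZ'=\frac{3\beta+o(1)}{p^4}.$$

*Proof.* Realize the new row $x$ as one vector independent of the whole sequence. Almost surely,

$$p(1-w)\to|x|^2,\qquad p^2u\to|x|^2,\qquad p^3\psi\to(n+2)|x|^2.$$

All three are bounded by $C(1+p\|G\|)^3|x|^2$. By independence and Proposition 3 their squares are uniformly integrable, so the limits hold in $L^2$. The last two terms of the second recurrence in (5) therefore sum to $(\Gamma+o(1))/p^4$, where

$$\Gamma=2(n+2)(\beta-n^2)+3\beta=(2n+7)\beta-2nN.$$

Summing increments as before gives $(d+2)(d+3)EF'=N+(\Gamma+o(1))/p$. Hence

$$EF-EF'=\frac{2N}{(d+1)(d+2)(d+3)}+\frac{3\Gamma+o(1)}{p^4},$$

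which expands to the first claim.

In (7), almost surely,

$$p^4|v'|^4\to|x_1|^4,\qquad p^5(2|v|^2\zeta+\zeta^2)\to-4|x_1|^2(x^\top x_1)^2.$$

Since $|\zeta|\le3\|G\||x|^2|v|^2$, both sequences are bounded in absolute value by

$$C\big(1+p\|(W_p-x_1x_1^\top)^{-1}\|\big)^6\,|x_1|^4\,(1+|x|^4).$$

The three factors are independent and the first is bounded in $L^2$ for large $p$, so both sequences are uniformly integrable. Their means tend to $\beta$ and $-4\beta$, which proves the second claim. ∎

### 2.2 A few simple identities

Let $X$ have rows $x_1^\top,\dots,x_m^\top$, let $R$ be invertible, and let $y=XRb+\sigma\epsilon$ with $\sigma>0$. The observed covariates are the rows of $XR$, whose second moment matrix $R^\top R$ is an arbitrary positive definite matrix. The entries of $\epsilon$ are i.i.d. and independent of $X$, with mean $0$, variance $1$ and fourth moment $\kappa\le K$.

For $n\le p\le m-1$, let $\hat b$ be the least squares fit to the first $p$ rows, and put $s=m-p$. The integrity metric, divided by $\sigma^4$, is

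$$\mathrm{IM}(p)=\frac1{\sigma^4}E\left[\Big(\frac1s|X_{p+1:m,:}R\hat b-y_{p+1:m}|^2-\sigma^2\Big)^2\right]\in[0,\infty].$$

**Lemma 8.** *For $d\ge d_0$, $\mathrm{IM}(p)=A_p+V_p/s$, where*

$$
\begin{aligned}
A_p&=EF+(\kappa-3)EZ,\\
V_p&=\kappa-1+4ET_1+2EF+3E[\mathcal V(G)-2T_2]+(\kappa-3)\,p\,E\mathcal V(vv^\top).
\end{aligned}
$$

*Proof.* We have $R(\hat b-b)=\sigma\Delta$ with $\Delta=\sum_{i\le p}\epsilon_iGx_i$. Given $\Delta$, the normalized test losses $(\epsilon_i-x_i^\top\Delta)^2$, $i>p$, are i.i.d. with mean $1+|\Delta|^2$. So $\mathrm{IM}(p)=A_p+V_p/s$, where $A_p=E|\Delta|^4$ and $V_p$ is the expected conditional variance of one loss. Since $E[\Delta\mid X]=0$ and $E|\Delta|^2=ET_1$,

$$V_p=\kappa-1+4ET_1+E(x^\top\Delta)^4-A_p.$$

For symmetric $M$, pairing indices gives

$$E(\epsilon^\top M\epsilon)^2=(\operatorname{tr}M)^2+2\operatorname{tr}M^2+(\kappa-3)\sum_iM_{ii}^2.$$

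Given $X$, apply this to the quadratic forms $|\Delta|^2$ and $(x^\top\Delta)^2$. The first yields the formula for $A_p$. The second yields

$$E(x^\top\Delta)^4=3Eq_1^2+(\kappa-3)pE(x^\top v)^4.$$

Now substitute $Eq_1^2=E[T_1^2+\mathcal V(G)]$ and $pE(x^\top v)^4=EZ+pE\mathcal V(vv^\top)$. ∎

**Lemma 9.** *For $d\ge d_0$,*

$$
\begin{gathered}
A_p=\frac N{d^2}\big(1+O(1/d)\big),\qquad A_p-A_{p+1}=\frac{2N}{d^3}\big(1+O(1/d)\big),\\
V_p=\kappa-1+\frac{4n}d+\frac{2N}{d^2}+O\Big(\frac{t+t^2}d\Big),\qquad V_p-V_{p+1}=\frac{4n}{d^2}+\frac{4N}{d^3}\big(1+O(\sqrt\eta)\big).
\end{gathered}
$$

*Proof.* The first line follows from Theorem 5 and Lemma 6. By (A), the last two terms of $V_p$ are $O(t\lambda+t^2/p)=O((t+t^2)/d)$, which gives the third estimate. For the fourth, by Theorem 5 it suffices to show that those two terms have increments $O(\sqrt\eta\,t^2/d)$.

Both $\mathcal V$ and $\|\cdot\|_F^2$ are nonnegative quadratic forms bounded by $K\|\cdot\|_F^2$. The values of either form at $M_1$ and $M_2$ thus differ by at most $K\|M_1-M_2\|_F\|M_1+M_2\|_F$. So the first term has increment $O(E[uT_2^{1/2}])=O(\eta t^2/d)$.

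The second has increment at most

$$CE|v'|^4+CpE\big[|v-v'|(|v|+|v'|)^3\big].$$

Here $|v-v'|^2\le\|G\|(x^\top v)^2$, so $E|v-v'|^4\le CE[T_2|v|^4]$. By Hölder's inequality and Lemma 6, the increment is $O(t^2/p^2+(t\lambda)^{1/4}t^2/p)$. This suffices, because $\omega(t\lambda)^{1/4}=\omega\sqrt{t\eta}\le\sqrt\eta$. ∎

### 2.3 Primary results

The main theorem can now be stated in full.

**Theorem 1.** *In the model of subsection 2.2, assume (A), (B), $\kappa\le K$ and $m\ge n+4$. Then $Q$ has exactly one root $p^*$ in $(n+3,m)$. Let $\hat p$ be any minimizer of $\mathrm{IM}$ over $\{n,\dots,m-1\}$.*

*(i) $|\hat p-p^*|\le C$, where $C$ depends only on $K$ and $\alpha$.*

*(ii) Along any sequence of models with $K,\alpha$ fixed, $m-n\to\infty$ and $m/n^2\to0$,*
$$|\hat p-p^*|\le\tfrac12+o(1).$$

*(iii) If $n$ and both distributions are fixed, $\kappa>1$ and $m\to\infty$, then*
$$|\hat p-p^*-\mu|\le\tfrac12+o(1),\qquad \mu=\frac{(2n+4+\kappa)\beta}{2n(n+2)}-\frac{2n+7}2.$$

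*Proof.* For real $p\in(n+3,m)$ define

$$a(p)=\frac N{(d-1)(d-3)},\qquad g(p)=\kappa-1+\frac{4n}{d-1}+2a(p),\qquad f(p)=a(p)+\frac{g(p)}s.$$

Direct expansion shows that $a$ and $g$ satisfy the estimates of Lemma 9 in place of $A$ and $V$. With dots for derivatives in $p$,

$$Q=\tfrac12s^2(d-1)^2(d-3)^2\dot f.$$

A product of reciprocals of positive affine functions is log-convex. Since $\kappa\ge1$, the function $f$ is a nonnegative combination of such products, and $a$ is strictly convex. So $f$ is strictly convex. It tends to infinity at both endpoints, and hence $p^*$ exists and is unique.

*Part (i).* The claim is trivial when $m-n$ is bounded, so assume it is large. Set

$$U=\frac{\kappa-1+4n/d+2N/d^2}{s^2},\qquad D=\frac{2N}{d^3}+\frac{4n}{d^2s},\qquad h=\frac1d+\frac1s.$$

Here $U$ and $D$ approximate the cost and the benefit of moving one row into the training set. Indeed, for $d\ge d_0$ and $s\ge2$, Lemma 8 gives

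$$\mathrm{IM}(p+1)-\mathrm{IM}(p)=\frac{V_p}{s(s-1)}-\Big(A_p-A_{p+1}+\frac{V_p-V_{p+1}}{s-1}\Big).\tag{8}$$

By Lemma 9, and by direct differentiation, both (8) and $\dot f(p)$ have the form

$$Ue^{O(h)}-D(1+O(h))\qquad(d\ge d_0,\ s\ge2).\tag{9}$$

On $(n,m-1]$ consider the ratio

$$\frac UD=\frac{(\kappa-1)d^2+4nd+2N}{2Ns^2/d+4ns}\ge\frac d{s^2}.\tag{10}$$

It tends to $0$ at the left end and is at least $1$ at the right end. Its logarithmic derivative is at least

$$\frac1d\cdot\frac{4nd}{4nd+2N}+\frac1s+\frac1d\cdot\frac{2Ns}{2Ns+4nd}\ \ge\ h.$$

So $U=D$ at exactly one point $p_0$. Integrate over an interval of length $L$, using $\log(1+L/y)\ge y^{-1}\log(1+L)$ for $y\ge1$. For $d,s\ge1$ this gives

$$\log\frac UD\ge h\log(1+L)\ \text{ if }p\ge p_0+L,\qquad \log\frac UD\le-h\log(1+L)\ \text{ if }p\le p_0-L.$$

Choose $d_0$ and $L$ to be large constants. In the first case (9) is positive, since $1+O(h)\le e^{Ch}$. In the second case $s\ge L$, so $h$ is small, $1+O(h)=e^{O(h)}$, and (9) is negative. By convexity of $f$, $|p^*-p_0|\le L+d_0+2$.

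It remains to rule out $\hat p\le n+d_0$, where (9) is unavailable. Jensen's inequality and Lemma 2(b) with $r=1$ give $ET_1\ge n/(d+1)$, as in [9]. Thus

$$\mathrm{IM}(p)\ge(ET_1)^2\ge\frac{n^2}{(d_0+1)^2}\qquad\text{for }d\le d_0.$$

At $d=\lfloor(m-n)/2\rfloor$, Lemmas 8 and 9 give $\mathrm{IM}(p)=O(n^2/(m-n))$, which is smaller. So $\hat p>n+d_0$. The signs of (8) now force $|\hat p-p_0|\le L+1$, proving (i).

For the other two parts, only $p=p^*+O(1)$ needs to be considered. Let

$$\mathcal E(p)=[\mathrm{IM}(p+1)-\mathrm{IM}(p)]-[f(p+1)-f(p)],$$

and note that (8) also holds for $f$, with $a,g$ in place of $A,V$.

*Part (ii).* At $p_0$, (10) gives $d\le s^2\le C(d^3/n^2+d)$. Since $d+s\to\infty$ and $d=o(n^2)$, it follows that $d\to\infty$, $s\to\infty$, $s/d\to0$ and $\eta\to0$. In a bounded neighborhood of $p^*$, both $U$ and $D$ equal $(1+o(1))U(p_0)$. By Lemma 9,

$$\mathcal E(p)=O(U/d+\sqrt\eta\,U/s)=o(U/s),$$

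while

$$\ddot f=\frac{2g}{s^3}+\frac{2\dot g}{s^2}+\frac{\ddot g}s+\ddot a=(2+o(1))\frac Us.$$

Since $\dot f(p^*)=0$, we obtain

$$\mathrm{IM}(p+1)-\mathrm{IM}(p)=\ddot f(p^*)\big(p+\tfrac12-p^*+o(1)\big).\tag{11}$$

The left side is nonnegative at $\hat p$ and nonpositive at $\hat p-1$. This proves (ii).

*Part (iii).* Now (10) gives $p_0\asymp m^{2/3}$. Near $p^*$, therefore, $s\asymp p^{3/2}$ and $\ddot f=(6N+o(1))/p^4$. By Lemma 9, the terms involving $V-g$ contribute $O(p^{-2}s^{-2}+p^{-3}s^{-1})=o(p^{-4})$ to $\mathcal E$. By Lemma 7 and direct expansion,

$$
\begin{aligned}
A_p-A_{p+1}&=\frac{2N}{p^3}+\frac{3(2n+4+\kappa)\beta-12N+o(1)}{p^4},\\
a(p)-a(p+1)&=\frac{2N}{p^3}+\frac{(6n+9)N+o(1)}{p^4}.
\end{aligned}
$$

Hence $\mathcal E(p)=-(6N\mu+o(1))/p^4$. So (11) holds with $p+\frac12-p^*-\mu$ in the parentheses, and (iii) follows in the same way. ∎

In fixed dimension, the hypotheses hold whenever the problem is well posed.

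**Corollary 10.** *Fix $n$ and the distributions in subsection 2.2, without assuming (A), (B) or $\kappa<\infty$. Suppose only that for one pair $p<m$ the least squares fit is almost surely unique and $\mathrm{IM}(p)<\infty$. Then the hypotheses of Theorem 1 hold for some $K$ and $\alpha$.*

*If $\kappa>1$, put $\chi=\big(2n(n+2)/(\kappa-1)\big)^{1/3}$. As $m\to\infty$, $\hat p$ is within $\frac12+o(1)$ of*

$$\chi\,m^{2/3}-\frac{2(n+1)}{3(n+2)}\chi^2m^{1/3}+\frac{2n(n-2)}{3(\kappa-1)}+\frac{(2n+4+\kappa)\beta}{2n(n+2)}-\frac32.$$

*If $\kappa=1$, that is, if the noise is a random sign, then*

$$\hat p=\frac{n+2}{n+1+\sqrt{2n+5}}\,m+O(1).$$

*Proof.* Finiteness of $\mathrm{IM}(p)$ implies $\epsilon_{p+1}-x^\top\Delta\in L^4$. The two terms are independent, so each lies in $L^4$. Thus $\kappa<\infty$, and $Eq_1^2\le E(x^\top\Delta)^4<\infty$ by conditional Jensen. Since $q_1\ge|x|^2/\|W_p\|$, independence gives $\beta<\infty$, and (A) holds for $K\ge\beta$.

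Also $ET_1=Eq_1<\infty$. For a unit vector $e$,

$$\Pr\big((e^\top x)^2\le\rho\big)^p\le\Pr\big(T_1\ge1/(p\rho)\big)\le p\rho\,ET_1.$$

Taking $e$ in the range of $\Pi$ gives (B) with $\alpha=1/(np)$ and any $K\ge np\,ET_1$.

It remains to expand $p^*$. Put $\theta=(p^*-n-2)/m\in(0,1)$. Dividing $Q(p^*)=0$ by $Nm^2(d-2)$ gives

$$\frac{\kappa-1}{2N}\,m\theta^3=1-\frac{2(n+1)}{n+2}\theta+\frac{n-2}{n+2}\theta^2+O(1/m).$$

If $\kappa>1$, then $\theta=O(m^{-1/3})$. With $\phi=\chi m^{-1/3}$, taking cube roots and substituting repeatedly gives

$$\theta=\phi-\frac{2(n+1)}{3(n+2)}\phi^2+\frac{n-2}{3(n+2)}\phi^3+O(\phi^4).$$

Apply Theorem 1(iii). If $\kappa=1$, the polynomial on the right has exactly one root in $[0,1]$, the simple root $(n+2)/(n+1+\sqrt{2n+5})$. Then $\theta$ is within $O(1/m)$ of it, and Theorem 1(i) applies. ∎

**Remark.** With Gaussian noise,

$$\mu=\frac{2n+7}{2n+4}\Big(\frac{\operatorname{Var}(|x|^2)}n-2\Big).$$

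So the constant in Theorem 1(i) must depend on $K$, and no rule based on $m,n,\kappa$ alone is exact for all covariate distributions. Moreover, if (i) holds with a single constant for a family of covariate distributions, then $\operatorname{Var}(|x|^2)=O(n)$ on that family. The case $M=I$ of (A) is therefore necessary.

### 2.4 Examples and exact checks

**Proposition 11.** *Conditions (A) and (B) hold, with constants independent of $n$, for:*

*(a) vectors with independent centered coordinates of variance one whose fourth moments and densities are bounded by a constant $L$;*

*(b) all centered log-concave vectors with identity covariance;*

*(c) the vector $(1,x)$ with $x$ as in (a) or (b), which is a regression with an intercept.*

*Proof.* In case (a), $\mathcal V(M)=2\|M\|_F^2+\sum_j(\kappa_j-3)M_{jj}^2$, where $\kappa_j$ is the fourth moment of the $j$-th coordinate. In case (b), Letwin's preprint [15, Theorem 1.2] proves $\mathcal V(M)\le8\|M\|_F^2$.

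In both cases every orthogonal projection of $x$ of rank $k$ has density at most $C_0^k$ on its range. For (a) this is the theorem of Rudelson and Vershynin [16], with $C_0$ an absolute multiple of $L$. For (b), the projection is again centered and log-concave with identity covariance. Its density at the origin is at most the $k$-th power of an absolute constant [17], and its maximum is at most $e^k$ times that value [18]. A $k$-dimensional ball of radius $\sqrt{k\rho}$ has volume at most $(2\pi e\rho)^{k/2}$, so (B) holds with $\alpha=1/2$.

In case (c), a quadratic form in $(1,x)$ is a constant plus a linear and a quadratic form in $x$, so (A) persists with a larger $K$. If $\Pi$ has rank $k\ge2$, its range contains a subspace of dimension $k-1\ge k/2$ orthogonal to the first coordinate. This gives (B) with $\alpha=1/4$.

For $k=1$, take a unit vector $(a_0,a)$ and $\rho\le1/16$, and consider the event $|a_0+a^\top x|\le\sqrt\rho$. If $|a|^2\ge\sqrt\rho$, the density bound shows that its probability is at most $2C_0\rho^{1/4}$. Otherwise the event forces $|a^\top x|\ge1/2$, which has probability at most $4\sqrt\rho$ by Chebyshev's inequality. ∎

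Two solvable cases check the constants. For Gaussian data, $\kappa=3$ and $\beta=n(n+2)$. Then $\mu=0$, the function $f$ is the exact metric computed in [1], and the constant term in Corollary 10 reduces to $(n^2+n+6)/3$, as in [1].

Next let $n=1$, let the noise be Gaussian, and let $x^2$ have a Gamma distribution with shape $\nu$ and mean $1$. Then $\beta=1+1/\nu$ and

$$A_p=3E[W_p^{-2}]=\frac3{(p-1/\nu)(p-2/\nu)}.$$

This curve is centered at $3/(2\nu)$, while the Gaussian curve ($\nu=1/2$) is centered at $3$. The displacement $3/(2\nu)-3$ equals the shift $\mu$ of Theorem 1(iii).

## 3 Discussion

Beyond $m$ and $n$, choosing the split for least squares requires one number, the kurtosis of the noise. In fixed dimension, the $m^{2/3}$ law holds for every well-posed model with independent noise, with the single exception of random-sign noise.

The constant in Theorem 1(i) has not been made explicit. When $n\to\infty$ and $m$ is of order $n^2$ or larger, the optimum has been located to a bounded number of rows but not to the nearest integer. Covariates that make the Gram matrix singular with positive probability require a different estimator. Heteroscedastic noise and the effect of estimating $\kappa$ from the data are natural next problems.
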